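# A Sharp Buffer Threshold for Stochastic Bandit Task Offloading in Multi-Access Edge Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much buffer is needed to learn a good offloading rule from measured delays. We use the delay model of Sun and Nakhai with unknown i.i.d. speeds, observed i.i.d. arrivals, no capacity limits, and a mean delay that grows at least quadratically away from its minimizers. Suppose that each local speed is independent of the offloading speeds, and that device delays and server times are measured. Then the minimax regret over $T$ slots is $\Theta(\sqrt T)$ if some device's buffer is smaller than its smallest arrival. It is $\Theta(\log T)$, the same order as under full information, if a slot's arrivals fit in the buffers with positive probability. When arrivals are proportional across devices, we determine the minimax regret up to constants for every arrival law. For uniform arrivals it is $\Theta(T^{1/3})$ at the threshold. One algorithm attains these rates without knowing the arrival law and postpones no data by more than one slot. Without independence, for proportional arrivals and a $\beta$-smooth mean delay with an interior minimizer, we prove an analogous bound in which $\log T$ becomes $T^{1/\beta}$. This bound is tight for one device and one server.**

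***Index Terms*—Bandit convex optimization, minimax regret, buffer size, long-term constraints, multi-access edge computing.**

## I. INTRODUCTION

In multi-access edge computing (MEC), a smart device (SD) divides its data between its own processor and the servers at a base station (BS). The best division depends on processor speeds, task intensities and channel rates, which are random and hard to observe. The completion time is easy to measure, but it is the maximum of two branches and does not show which branch was slower. A controller therefore has to experiment, and experiments add delay.

Sun and Nakhai [1] formulate offloading as online convex optimization with a long-term queue constraint, building on [2]. Their distributed bandit optimization algorithm uses gradients of the delay. The authors of [3] use only cost values and obtain bounds that grow as $T^{3/4}$ with one evaluation per slot and as $\sqrt T$ with several. It is pointed out in [1] that several evaluations per slot may be too expensive for a device. These works allow arbitrary cost sequences, and they use the queue to absorb errors in the amount of work served.

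In stochastic problems, value feedback is known to be costly. Shamir [4] proves that the regret is $\Omega(\sqrt T)$ even for strongly convex quadratics, although their optimization error is $O(1/T)$. The same obstruction appears in dynamic pricing [5], [6]. The works [7], [8] obtain the error $T^{-(1-1/\beta)}$ for $\beta$-smooth strongly convex costs, without charging for the exploratory queries. For finitely many arms, cheap exploration is known to help. It is granted separately from exploitation in [9], is moved to periods of low exogenous load in [10], and takes place while a queue is empty in [11], [12].

In this paper, we use the queue to reduce the cost of exploration. The delay in [1] is positively homogeneous, so a small batch is as informative as a large one and costs proportionally less. A device with a buffer can postpone most of a slot's data, experiment on the rest, and catch up in the next slot. The idea of exploring under low load is due to [10], [11]. Here the controller chooses the load, the decisions are continuous, and the buffer changes the exponent of the regret. To our knowledge, this dependence on the buffer has not been determined before. Under the stochastic model of Sections II and III, the contributions are as follows.

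- For independent local and offloading speeds, a buffer that sometimes holds one slot's arrivals reduces the minimax regret from $\Theta(\sqrt T)$ to $\Theta(\log T)$. This is below the barrier of [4] and matches full information. If all speeds are mutually independent, one scalar measurement per slot suffices.
- For proportional arrivals, we express the minimax regret through the lower tail of the arrivals, with constants that do not depend on that tail. The lower bounds allow unlimited server buffers, while the main algorithm uses none.
- For dependent speeds and a smooth mean delay, we obtain the corresponding formula for one device and one server. It shows that the independence assumption cannot simply be dropped.

We write $[x]^+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal P_{\mathcal V}$ for projection onto $\mathcal V$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $M,N,b_l,\kappa,G,\beta,L,h_0$ introduced below.

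Section II gives the system model and Section III the problem. Section IV presents the algorithm and its analysis. Section V works out examples, and Section VI concludes.

## II. SYSTEM MODEL

There are $M$ SDs and $N$ servers. At the start of slot $t$, SD $m$ receives $b_t^m\in[b_l,1]$ units of data, where $b_l>0$. The vectors $\mathbf b_t$ are i.i.d. Unlike in [1], $\mathbf b_t$ is observed before the decision is made. We call the arrivals *proportional* if $\mathbf b_t=\ell_t\mathbf b^\circ$ for a fixed vector $\mathbf b^\circ$ with largest entry 1. This includes constant arrivals and all arrivals with $M=1$.

### A. Local computing

SD $m$ processes an amount $d^m\ge0$ locally in time $\theta_t^md^m$. The coefficient $\theta_t^m$ is the computation intensity divided by the CPU frequency.

### B. Edge computing

SD $m$ sends $a^{mn}\ge0$ to server $n$. Its transmission time is $\rho_t^ma^m$, where $a^m=\sum_na^{mn}$. Server $n$ executes $z^n\ge 0$ in time $\sigma_t^nz^n$. With $\mathbf x=(\mathbf d,\mathbf a,\mathbf z)\in\mathbb R_+^{2M+N}$, the delay of [1, eq. (8)] is

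$$
\psi_t(\mathbf x)=\sum_{m=1}^M\psi_t^m(\mathbf x),\qquad
\psi_t^m(\mathbf x)=\max\Big\{\theta_t^md^m,\ \rho_t^ma^m+\max_n\sigma_t^nz^n\Big\}. \tag{1}
$$

The nonnegative vectors $\boldsymbol\omega_t=(\boldsymbol\theta_t,\boldsymbol\rho_t,\boldsymbol\sigma_t)$ are i.i.d. with an unknown law. They are independent of the arrivals and satisfy $\mathbb E\|\boldsymbol\omega_t\|^2\le G^2$. The mean delay $f=\mathbb E\psi_t$ is nondecreasing, convex and positively homogeneous, and hence subadditive.

We omit the capacity limits of [1]. Algorithm 1 never serves more than two slots' arrivals at once.

## III. PROBLEM FORMULATION

The queues start empty and evolve as

$$
q^m_{t+1}=[q^m_t+b^m_t-d^m_t-a^m_t]^+,\qquad
q^{M+n}_{t+1}=\Big[q^{M+n}_t+\sum_ma^{mn}_t-z^n_t\Big]^+. \tag{2}
$$

SD $m$ has a buffer of size $Q^m\ge0$. A causal, possibly randomized policy is *admissible* if $q_t^m\le Q^m$ for all slots and SDs, and all queues are empty after slot $T$. Server queues are otherwise unrestricted.

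We consider three kinds of feedback at the end of a slot:

- *One-point feedback* reveals only $\psi_t(\mathbf x_t)$.
- *Delay feedback* reveals the device delays $\psi_t^m(\mathbf x_t)$ and the server times $\sigma_t^nz_t^n$.
- *Full information* reveals $\boldsymbol\omega_t$.

The *routings* of an arrival vector $\mathbf b$ form the polytope

$$
\mathcal U(\mathbf b)=\Big\{(\mathbf d,\mathbf a,\mathbf z)\succeq\mathbf 0:\ \mathbf d+\mathbf a=\mathbf b,\ \sum_nz^n=\sum_ma^m\Big\}.
$$

A routing is executed with $a^{mn}=a^mz^n/\sum_{n'}z^{n'}$ (zero if nothing is offloaded), which leaves the server queues unchanged. Let $\Phi(\mathbf b)$ be the minimum of $f$ on $\mathcal U(\mathbf b)$, and let $\mathcal U^*(\mathbf b)$ be the set of minimizers. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\big[\psi_t(\mathbf x_t)-\Phi(\mathbf b_t)\big]. \tag{3}
$$

**Remark 1.** The comparator in [1] also knows $\boldsymbol\omega_t$. The expected regret against it equals $R_T+T\,\mathbb E[\Phi(\mathbf b_1)-\min_{\mathcal U(\mathbf b_1)}\psi_1]$. The second term does not depend on the policy, so both criteria rank policies identically.

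We impose the quadratic growth condition

$$
f(\mathbf u)-\Phi(\mathbf b)\ge\frac\kappa2\operatorname{dist}^2\big(\mathbf u,\mathcal U^*(\mathbf b)\big),\qquad \mathbf u\in\mathcal U(\mathbf b), \tag{4}
$$

and study two classes of laws, whose parameters are known to the controller.

**Class $\mathcal I$ (independent branches).** Condition (4) holds for every possible arrival vector. For each $m$, $\theta_t^m$ is independent of $(\rho_t^m,\boldsymbol\sigma_t)$. No smoothness is assumed.

**Class $\mathcal S_\beta$, $\beta\ge2$ (smooth mean delay).** The arrivals are proportional, and (4) holds at $\mathbf b^\circ$. The minimizer on $\mathcal U(\mathbf b^\circ)$ is unique and lies at distance at least $h_0>0$ from the relative boundary. On $\mathcal U(\mathbf b^\circ)$, the derivatives of $f$ up to order $\bar\beta=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\bar\beta$ are $(\beta-\bar\beta)$-Hölder with constant $L$. The coefficients may be dependent.

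## IV. ONLINE OFFLOADING WITH DEFERRED WORK

### A. Algorithm development

Even with an empty queue, SD $m$ must serve a certain fraction of its new data immediately. Define these *forced fractions* by

$$
r_t^m=\big[1-Q^m/b_t^m\big]^+,\qquad r_t=\max_mr_t^m\in[0,1], \tag{5}
$$

and let $F_m$ and $F$ be their distribution functions. The cost of an experiment in slot $t$ can be scaled down by the factor $r_t$, so $r_t$ acts as the price of an observation.

The algorithm uses an estimator and an exponent $\nu\in[1/2,1]$. After $k$ probes, the estimator supplies a *plan* $\bar{\mathbf u}_k(\mathbf b)\in\mathcal U(\mathbf b)$ and a next *probe* $\tilde{\mathbf u}_{k+1}(\mathbf b)\in\mathcal U(\mathbf b)$. For class $\mathcal I$, the probes alternate between processing everything locally and offloading everything. Both estimators are specified in Appendix D.

**Algorithm 1: Defer and probe**

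1. Set $k=0$.
2. For $t=1,\dots,T$, observe $\mathbf b_t$ and take the first case that applies.
   - If $t$ is odd, $t<T$ and $r_t\le t/(k+1)^{2\nu}$, then probe. Set $s_t=\max\{r_t,t^{-2}\}$, play $\mathbf x_t=s_t\tilde{\mathbf u}_{k+1}(\mathbf b_t)$, update the estimator, and increase $k$ by one.
   - If slot $t-1$ was a probe, play $\mathbf x_t=\bar{\mathbf u}_k(\mathbf b_t)+(1-s_{t-1})\bar{\mathbf u}_k(\mathbf b_{t-1})$.
   - Otherwise, play $\mathbf x_t=\bar{\mathbf u}_k(\mathbf b_t)$.

After a probe, SD $m$ holds $(1-s_t)b_t^m\le Q^m$. After any other slot, all queues are empty. The algorithm is therefore admissible, and no data wait for more than one slot. It runs at the BS, to which the SDs report their arrivals and their probe delays. It does not need the arrival law.

### B. Performance analysis

For real $t\ge1$, define

$$
K(t)=\max\big\{k>0:\ k\le t\,F(t/k^{2\nu})\big\},\qquad
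\Lambda_\nu(T;F)=\sum_{t=1}^TK(t)^{-\nu}. \tag{6}
$$

Roughly, $K(t)$ is the number of observations worth their price by time $t$. We first state three lemmas.

**Lemma 1.** *The maximum in (6) exists. For $t,\lambda\ge1$,*

$$
t^{1/(2\nu)}\le K(t)\le t,\qquad \lambda^{1/(2\nu)}K(t)\le K(\lambda t)\le\lambda K(t), \tag{7}
$$

$$
t\,F\big(t/(2K(t))^{2\nu}\big)<2K(t). \tag{8}
$$

*Proof:* See Appendix A. ■

**Lemma 2.** *Suppose that, conditionally on the arrival sequence and for every possible $\mathbf b$,*

$$
\mathbb Ef(\bar{\mathbf u}_k(\mathbf b))-\Phi(\mathbf b)\le B(k+1)^{-\nu},\qquad
\mathbb Ef(\tilde{\mathbf u}_k(\mathbf b))-\Phi(\mathbf b)\le Bk^{\nu-1}. \tag{9}
$$

*Then Algorithm 1 has $R_T\le37B\Lambda_\nu(T;F)$.*

*Proof:* See Appendix B. ■

The next lemma is a version of the weighted averaging bound of [13] that allows bias.

**Lemma 3.** *Let $f$ be convex on a compact convex set $\mathcal V$, with minimum $f^*$, minimizer set $\mathcal V^*$ and $f-f^*\ge\frac\kappa2\operatorname{dist}^2(\cdot,\mathcal V^*)$. Let*

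$$
\mathbf u_{i+1}=\mathcal P_{\mathcal V}\Big\{\mathbf u_i-\frac{8}{\kappa(i+1)}\mathbf g_i\Big\},\qquad
\hat{\mathbf u}_j=\frac{2}{j(j+1)}\sum_{i=1}^ji\,\mathbf u_i. \tag{10}
$$

*Suppose that the conditional mean of $\mathbf g_i$ given the past is within $Ci^{-\nu/2}$ of a subgradient at $\mathbf u_i$, and that $\mathbb E\|\mathbf g_i\|^2\le Ci^{1-\nu}$. Then $\mathbb Ef(\hat{\mathbf u}_j)-f^*$ and $\mathbb E\operatorname{dist}^2(\mathbf u_{j+1},\mathcal V^*)$ are at most $Cj^{-\nu}$.*

*Proof:* See Appendix C. ■

**Theorem 1.** *The following hold for every horizon and all buffer sizes.*

*(a) With delay feedback and $\nu=1$, Algorithm 1 has $R_T\le C\Lambda_1(T;F)$ on $\mathcal I$.*

*(b) With one-point feedback and $\nu=1-1/\beta$, Algorithm 1 has $R_T\le C\Lambda_\nu(T;F)$ on $\mathcal S_\beta$.*

*(c) If $F(0)>0$, an admissible policy with one-point feedback has $R_T\le C(1+\log T)/F(0)$ for every law in $\mathcal I$ whose $2M+N$ coefficients are mutually independent.*

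*Proof:* See Appendix D. ■

The following lower bounds hold even for policies that know the arrival law.

**Theorem 2.** *Let $\kappa\le2/(M+2)$ and $G^2\ge2M+22$. Fix an SD $m$, put $T_m=8(1+Q^m)/b_l$, and let $T\ge T_m^2$. Every admissible policy with delay feedback has*

$$
R_T\ge c\,\Lambda_1(T;F_m)
$$

*for some law in $\mathcal I$. Every admissible policy with full information has $R_T\ge c\log T$ for some law in $\mathcal I$.*

*Proof:* See Appendix E. ■

**Theorem 3.** *Let $M=N=1$ and $\nu=1-1/\beta$. Let $\kappa,h_0$ be small enough and $G,L$ large enough, depending only on $\beta$. For every horizon, buffer size and arrival law, every admissible policy with delay feedback has $R_T\ge c\,\Lambda_\nu(T;F)$ for some law in $\mathcal S_\beta$.*

*Proof:* See Appendix F. ■

Write $R_T^*(\cdot)$ for the minimax regret over a class under delay feedback.

**Corollary 1.** *Take the class parameters as in Theorems 2 and 3, and let $T\ge\max_mT_m^2$.*

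*(a) For proportional arrivals, $c\Lambda_1(T;F)\le R_T^*(\mathcal I)\le C\Lambda_1(T;F)$. For $M=N=1$, the same holds for $R_T^*(\mathcal S_\beta)$ with $\Lambda_{1-1/\beta}$. Table I gives the resulting orders for fixed $F$.*

*(b) For any fixed arrival law and buffers, $R_T^*(\mathcal I)=\Theta(\sqrt T)$ if $Q^m<\operatorname{ess\,inf}b_t^m$ for some $m$. If $\Pr(b_t^m\le Q^m\text{ for all }m)>0$, then $R_T^*(\mathcal I)=\Theta(\log T)$.*

**TABLE I. Order of the minimax regret**

| Forced fraction | Class $\mathcal I$ | Class $\mathcal S_\beta$ |
|---|---|---|
| $r_t\ge r_0>0$ | $\sqrt T$ | $\sqrt T$ |
| $F(p)=\Theta(p^\alpha)$ on $[0,1]$, $\alpha>0$ | $T^{\frac{\alpha}{1+2\alpha}}$ | $T^{\frac{1+\alpha(\beta-1)}{\beta+2\alpha(\beta-1)}}$ |
| $F(0)>0$ | $\log T$ | $T^{1/\beta}$ |

*Proof:* For proportional arrivals, $F=F_m$ for an SD that minimizes $Q^m/b^{\circ m}$, so the upper and lower bounds match.

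In the first row, (6) forces $t/K(t)^{2\nu}\ge r_0$, and (7) then gives $K(t)^{\nu}=\Theta(\sqrt t)$. In the second row, (6) and (8) give $K(t)=\Theta(t^{(1+\alpha)/(1+2\nu\alpha)})$. In the third row, $tF(0)\le K(t)\le t$. Summing $K(t)^{-\nu}$ gives the table.

In the first case of (b), both $F$ and $F_m$ belong to the first row. In the second case, both belong to the third row. ■

**Remark 2.** Since $\Lambda_\nu(T;F)\ge T^{1-\nu}$, no buffer yields logarithmic regret on $\mathcal S_\beta$ in the setting of Theorem 3. For $\beta=2$, the order is $\sqrt T$ whatever the buffer size.

## V. WORKED EXAMPLES

The examples below are consequences of the theorems for class $\mathcal I$. They are not simulations.

*Constant arrivals.* Let every SD receive one unit per slot and have a buffer $Q\le1$. Then $r_t=1-Q$ and $1/K(t)=\max\{1/t,\sqrt{(1-Q)/t}\}$. Uniformly in $Q\in[0,1]$,

$$
R_T^*=\Theta\Big(\sqrt{(1-Q)T}+\log T\Big). \tag{11}
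$$

A buffer holding 99% of a slot changes only the constant in front of $\sqrt T$, whereas a full slot removes that term.

*Uniform arrivals.* In one scenario of [1], arrivals are independent and uniform on $[10,50]$ Mbits. Take this arrival law and a common buffer size $Q$. The minimax regret is $\Theta(\sqrt T)$ for $Q<10$ Mbits and $\Theta(\log T)$ for $Q>10$ Mbits, with constants depending on $Q$. Thus the threshold is the smallest possible arrival.

At $Q=10$ Mbits, $F_m(p)=\Theta(p)$. For one SD the minimax regret is then $\Theta(T^{1/3})$. For $M>1$, our bounds place its order between $T^{1/3}$ and $T^{M/(2M+1)}$.

## VI. CONCLUSION

We have shown that, under i.i.d. speeds and quadratic growth, device buffers govern the cost of learning from delay measurements. With independent branches, room for one slot's arrivals recovers the regret order of full information. For proportional arrivals, the lower tail of the arrivals determines the whole transition.

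The results rely on two features of the model in [1]: delay remains proportional to workload for small batches, and waiting in a buffer is constrained but not charged. They do not cover adversarial speeds. A decentralized implementation remains open, as does the exact rate for non-proportional arrivals outside the cases of Corollary 1(b).

## APPENDIX

### A. Proof of Lemma 1

The set in (6) is bounded by $t$. It contains $t^{1/(2\nu)}$, because $F(1)=1$ and $2\nu\ge1$. It contains its supremum by right-continuity of $F$. Inequality (8) states that $2K(t)$ is not in the set.

For $k=\lambda^{1/(2\nu)}K(t)$, we have $\lambda tF(\lambda t/k^{2\nu})\ge\lambda K(t)\ge k$, so $K(\lambda t)\ge k$. For $k=K(\lambda t)/\lambda$, we have $k\le tF(\lambda^{1-2\nu}t/k^{2\nu})\le tF(t/k^{2\nu})$, so $K(t)\ge k$.

### B. Proof of Lemma 2

Let $\tau_i$ be the time of probe $i$, and let $k_t$ be the number of probes before slot $t$. Both depend only on the arrivals. Since $\boldsymbol\omega_t$ is independent of $\mathbf x_t$, we may replace $\psi_t$ by $f$ in (3).

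For a probe slot $t$, assign the part $s_t\Phi(\mathbf b_t)$ of the comparator to slot $t$ and the rest to slot $t+1$. Homogeneity, subadditivity and (9) give

$$
R_T\le2B\,\mathbb E\sum_{t=1}^T(k_t+1)^{-\nu}+B\,\mathbb E\sum_is_{\tau_i}i^{\nu-1}.
$$

The probing rule gives $s_{\tau_i}\le\tau_ii^{-2\nu}+\tau_i^{-2}$. Also, $\tau_i\ge t$ implies $i\ge k_t+1$, and $\sum_{i\ge j}i^{-1-\nu}\le3j^{-\nu}$. Hence

$$
\sum_is_{\tau_i}i^{\nu-1}\le2+\sum_{t=1}^T\sum_{i:\tau_i\ge t}i^{-1-\nu}\le2+3\sum_{t=1}^T(k_t+1)^{-\nu},
$$

and therefore

$$
R_T\le2B+5B\sum_{t=1}^T\mathbb E(k_t+1)^{-\nu}. \tag{12}
$$

Fix $t$, and put $K=K(t)$ and $p=t/K^{2\nu}$, so that $F(p)\ge K/t$. Let $Z$ count the odd $\tau\in[t/4,t)$ with $r_\tau\le p$. Then $Z$ is binomial with success probability $F(p)$ and $j$ trials, where $j+1\ge3t/8$. Thus

$$
\mathbb E\frac1{Z+1}\le\frac1{(j+1)F(p)}\le\frac8{3K}.
$$

If $k_t+1\le K/4$, then every $\tau\in[t/4,t)$ has $\tau/(k_\tau+1)^{2\nu}\ge4^{2\nu-1}p\ge p$. All slots counted by $Z$ are then probes, so $k_t\ge Z$. In every case,

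$$
\frac1{k_t+1}\le\frac4K+\frac1{Z+1}.
$$

It follows that $\mathbb E(k_t+1)^{-1}\le7/K$, and Jensen's inequality gives $\mathbb E(k_t+1)^{-\nu}\le7K^{-\nu}$. Substituting in (12) and using $\Lambda_\nu\ge1$ proves the lemma.

### C. Proof of Lemma 3

Put $\eta_i=8/(\kappa(i+1))$, $D_i=\mathbb E\operatorname{dist}^2(\mathbf u_i,\mathcal V^*)$ and $e_i=\mathbb Ef(\mathbf u_i)-f^*$. Expand the squared distance to the minimizer nearest to $\mathbf u_i$. Non-expansiveness of the projection gives

$$
D_{i+1}\le D_i-2\eta_ie_i+C\eta_ii^{-\nu/2}\sqrt{D_i}+C\eta_i^2i^{1-\nu}.
$$

Use $e_i\ge\kappa D_i/2$ and $Ci^{-\nu/2}\sqrt{D_i}\le\kappa D_i/4+C^2i^{-\nu}/\kappa$ to obtain

$$
\eta_ie_i+D_{i+1}\le\frac{i-1}{i+1}D_i+Ci^{-1-\nu}.
$$

Multiplying by $i(i+1)$ and summing yields

$$
\frac8\kappa\sum_{i=1}^jie_i+j(j+1)D_{j+1}\le Cj^{2-\nu}.
$$

This bounds $D_{j+1}$, and convexity gives the bound for $\hat{\mathbf u}_j$.

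### D. Proof of Theorem 1

We condition on the arrivals, which fixes the probe times. For (a) and (b), it suffices to verify (9) with $B=C$.

*(a)* Odd-numbered probes use the routing $(\mathbf b,\mathbf 0,\mathbf 0)$. The device delays then reveal $\boldsymbol\theta_t$. Even-numbered probes use $(\mathbf 0,\mathbf b,\mathbf z)$ with equal server loads. The server times reveal $\boldsymbol\sigma_t$, and the device delays then reveal $\boldsymbol\rho_t$.

Combine probes $2i-1$ and $2i$ into one vector $\tilde{\boldsymbol\omega}_i$, and let $\tilde\psi_i$ be the cost (1) with these coefficients. The vectors $\tilde{\boldsymbol\omega}_i$ are i.i.d. By the independence assumption, each triple $(\tilde\theta_i^m,\tilde\rho_i^m,\tilde{\boldsymbol\sigma}_i)$ has the true law. Hence $\mathbb E\tilde\psi_i=f$.

For a given $\mathbf b$, run (10) on $\mathcal U(\mathbf b)$ over the stored samples, starting from $(\mathbf b,\mathbf 0,\mathbf 0)$. Take $\mathbf g_i$ to be the gradient of an active linear piece of $\tilde\psi_i$ at $\mathbf u_i$. Its conditional mean is a subgradient of $f$, and $\mathbb E\|\mathbf g_i\|^2\le M^2G^2$.

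Let the plan be $\hat{\mathbf u}_{\lfloor k/2\rfloor}$, or the starting point when $k\le1$. Lemma 3 gives the first bound in (9). The second holds because $\nu=1$ and $0\le f\le C$ on $\mathcal U(\mathbf b)$.

*(b)* We use higher-order differences in the manner of [7]. Let $\mathcal V$ consist of the points of $\mathcal U(\mathbf b^\circ)$ at distance at least $h_0$ from its relative boundary. Let $\mathbf e_1,\dots,\mathbf e_{M+N-1}$ be an orthonormal basis of the directions of $\mathcal U(\mathbf b^\circ)$. By invertibility of the Vandermonde matrix, there are weights $\zeta_0,\dots,\zeta_{\bar\beta}$ with

$$
\sum_{l=0}^{\bar\beta}\zeta_l\,(l/\bar\beta)^{j}=\mathbb 1\{j=1\},\qquad j=0,\dots,\bar\beta.
$$

Put $h_i=h_0i^{-1/(2\beta)}$. For probe $i$, draw a basis index $j$ and a node $l$ independently and uniformly, and set

$$
\tilde{\mathbf u}_i(\ell\mathbf b^\circ)=\ell\big(\mathbf u_i+h_i(l/\bar\beta)\mathbf e_j\big),\qquad
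\mathbf g_i=\frac{(M+N-1)(\bar\beta+1)\zeta_l}{h_i}\,\frac{\psi_t(\mathbf x_t)}{s_t\ell_t}\,\mathbf e_j.
$$

By homogeneity, the observed ratio equals $\psi_t(\tilde{\mathbf u}_i(\mathbf b^\circ))$. Taylor's theorem bounds the bias of $\mathbf g_i$ by $Ch_i^{\beta-1}\le Ci^{-\nu/2}$. Its second moment is at most $Ch_i^{-2}\le Ci^{1-\nu}$.

Run (10) on $\mathcal V$, and use the plan $\bar{\mathbf u}_k(\ell\mathbf b^\circ)=\ell\hat{\mathbf u}_k$, with $\hat{\mathbf u}_0=\mathbf u_1$. Lemma 3 gives the first bound in (9). The gradient of $f$ along $\mathcal U(\mathbf b^\circ)$ is Lipschitz and vanishes at the minimizer. The expected excess of probe $i$ is therefore at most $C(i^{-\nu}+h_i^2)\le Ci^{\nu-1}$, since $\nu\ge1/2$.

*(c)* Probe in every odd slot $t<T$ with $r_t=0$. In such a slot, play $t^{-2}$ times a coordinate vector, cycling through the $2M+N$ coordinates, and send any offloaded data to server 1. The total delay is $t^{-2}\theta_t^m$, $t^{-2}\rho_t^m$ or $Mt^{-2}\sigma_t^n$. By mutual independence, each cycle gives one sample from the law of $\boldsymbol\omega_t$. Compute plans from these samples as in (a).

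In slot $t+1$, serve the plans for $\mathbf b_t$ and $\mathbf b_{t+1}$, and raise $z^1$ by $t^{-2}$. This empties all queues. In the remaining slots, serve the current plan. The policy is admissible, because $r_t=0$ means $b_t^m\le Q^m$ for all $m$.

The probes and the extra server work cost at most $C\sum_tt^{-2}$, so

$$
R_T\le C+C\sum_{t=1}^T\mathbb E(k_t+1)^{-1}.
$$

Here $k_t$ is binomial with parameters $\lfloor t/2\rfloor$ and $F(0)$, so $\mathbb E(k_t+1)^{-1}\le2/(tF(0))$. Summing proves (c).

### E. Proof of Theorem 2

As in [4]–[6], we use a family in which good decisions are uninformative. The use of the van Trees inequality follows [6]. Steps 3 and 4 handle the policy's freedom to choose its load.

*Step 1: the family.* Let $\boldsymbol\sigma_t=\mathbf 0$, and let both coefficients of every SD other than $m$ equal 1. For $v\in[1/3,2/3]$ and independent unit exponentials $E_t,E_t'$, put

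$$
\theta_t^m=\big((1-v)^2E_t\big)^{-1/3},\qquad\rho_t^m=\big(v^2E_t'\big)^{-1/3}.
$$

Let $y_t=d_t^m+a_t^m$ be the load served by SD $m$ and $w_t=a_t^m/y_t$ its offloaded share, with $w_t=1/2$ if $y_t=0$. Define

$$
X_t=\max\{\theta_t^m(1-w_t),\ \rho_t^mw_t\}^{-3}.
$$

Then $\psi_t^m(\mathbf x_t)=y_tX_t^{-1/3}$. Given the past and the decision, $X_t$ is exponential with rate $H(w_t,v)$, where

$$
H(w,v)=\frac{(1-w)^3}{(1-v)^2}+\frac{w^3}{v^2}
=1+(w-v)^2\Big[\frac{2v+w}{v^2}+\frac{2(1-v)+1-w}{(1-v)^2}\Big].
$$

The mean delay of SD $m$ is $\gamma y_tH(w_t,v)^{1/3}$, where $\gamma=\Gamma(2/3)>1$. We have $1+8(w-v)^2\le H\le9$ and $9^{2/3}+9^{1/3}+1<8$. Consequently,

$$
H(w,v)^{1/3}\ge1+(w-v)^2,\qquad H(v,v)=1. \tag{13}
$$

Hence $\Phi(\mathbf b)=\gamma b^m+\frac12\sum_{m'\ne m}b^{m'}$, and the optimal offloading vector $\mathbf a^*$ is unique.

Since all arrivals are at most 1, the excess cost of a routing is at least $\|\mathbf a-\mathbf a^*\|^2$. Its squared distance to $\mathcal U^*(\mathbf b)$ is at most $(M+2)\|\mathbf a-\mathbf a^*\|^2$, because $\mathbf z$ needs to move by at most $\|\mathbf a-\mathbf a^*\|_1$. Moreover,

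$$
\mathbb E\|\boldsymbol\omega_t\|^2\le2(M-1)+2\cdot3^{4/3}\Gamma(1/3)\le2M+22.
$$

The family therefore lies in $\mathcal I$.

Draw $v$ from a fixed smooth density that vanishes at the endpoints and has finite Fisher information $I_0$. From now on, expectations include $v$. Put $\Delta_t=w_t-v$, and let $\bar R$ be the regret averaged over $v$. Every SD serves at least its total arrivals, so (13) gives

$$
\bar R\ge\mathbb E\sum_{t=1}^Ty_t\Delta_t^2. \tag{14}
$$

*Step 2: information.* The feedback is a function of the decisions and the $X_t$. Given the arrivals and the policy's random seed, the likelihood of $X_1,\dots,X_\tau$ is $\prod_{t\le\tau}H(w_t,v)e^{-H(w_t,v)X_t}$. Its score is a sum of martingale differences with conditional variances $(\partial_vH/H)^2$. These are at most $C\Delta_t^2$, because

$$
\partial_vH(w,v)=2\Big(\frac{1-w}{1-v}\Big)^3-2\Big(\frac wv\Big)^3
$$

is Lipschitz in $w$ and vanishes at $w=v$. The average Fisher information up to time $\tau$ is thus at most $CJ_\tau$, where $J_\tau=\sum_{t\le\tau}\mathbb E\Delta_t^2$.

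For a smooth likelihood and a prior as above, the van Trees inequality [14] bounds the mean squared error of any estimator below by the reciprocal of $I_0$ plus the average Fisher information. Every estimator $\hat v$ based on the first $\tau$ slots therefore satisfies

$$
\mathbb E(\hat v-v)^2\ge\frac c{1+J_\tau}. \tag{15}
$$

*Step 3: the cost of too little information.* Let $K$ be defined by (6) with $F_m$ and $\nu=1$. Let $\mathcal D$ be the set of powers of two in $[T_m/2,T]$. For $\tau\in\mathcal D$, (2) and the buffer constraint give

$$
\sum_{\tau/2<t\le\tau}y_t\ge b_l\tau/2-Q^m\ge b_l\tau/4.
$$

Take $\hat v$ to be the average of $w_t$ over this window with weights $y_t$. Jensen's inequality and (15) yield

$$
\mathbb E\sum_{\tau/2<t\le\tau}y_t\Delta_t^2\ge\frac{b_l\tau}4\,\mathbb E(\hat v-v)^2\ge\frac{c\tau}{1+J_\tau}. \tag{16}
$$

Let $\mathcal D_0=\{\tau\in\mathcal D:J_\tau<3K(\tau)\}$. The windows are disjoint and $K\ge1$, so

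$$
\bar R\ge c\sum_{\tau\in\mathcal D_0}\frac\tau{K(\tau)}. \tag{17}
$$

*Step 4: the cost of acquiring information.* The buffer constraint also gives $y_t\ge[b_t^m-Q^m]^+\ge b_lr_t^m$. By (14),

$$
\bar R\ge b_l\int_0^\infty\Xi(p)\,dp,\qquad
\Xi(p)=\sum_{t=1}^T\mathbb E\big[\Delta_t^2\,\mathbb 1\{r_t^m>p\}\big].
$$

Since $\Delta_t^2\le1$, we have $\Xi(p)\ge J_\tau-\tau F_m(p)$ for every $\tau\le T$. Put $p_\tau=\tau/(2K(\tau))^2$. For $\tau\in\mathcal D\setminus\mathcal D_0$ and $p\le p_\tau$, (8) then gives $\Xi(p)\ge K(\tau)$.

By (7), $K(2\tau)\ge\sqrt2K(\tau)$. A finite sum of values $K(\tau)$ over distinct powers of two is therefore at most four times its largest term. Hence

$$
\Xi(p)\ge\frac14\sum_{\tau\in\mathcal D\setminus\mathcal D_0}K(\tau)\,\mathbb 1\{p\le p_\tau\},
\qquad\text{so}\qquad
\bar R\ge\frac{b_l}{16}\sum_{\tau\in\mathcal D\setminus\mathcal D_0}\frac\tau{K(\tau)}. \tag{18}
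$$

*Step 5: summation.* The intervals $[\tau,2\tau)$ with $\tau\in\mathcal D$ cover $[T_m,T]$, and $K$ is increasing. Thus (17) and (18) give

$$
\bar R\ge c\sum_{T_m\le t\le T}\frac1{K(t)}.
$$

By (7), $t/K(t)$ is nondecreasing. The last sum is therefore at least $\frac{T_m}{K(T_m)}\ln\frac{T}{T_m+1}$, while the omitted terms total at most $\frac{T_m}{K(T_m)}(1+\ln T_m)$. As $T\ge T_m^2$ and $T_m\ge8$, the omitted terms are at most twice the retained ones. Hence $\bar R\ge c\Lambda_1(T;F_m)$, and some $v$ has at least this regret.

Under full information, the Fisher information per slot is $4/(1-v)^2+4/v^2\le72$. Then (15) and (16) hold with $\tau$ in place of $J_\tau$. This gives $\bar R\ge c|\mathcal D|\ge c\log T$.

### F. Proof of Theorem 3

We realize a localized perturbation, of the kind used in [7], [8], within the delay model (1). We use the following result of Pickands [15]. If $A$ is convex on $[0,1]$ and $\max\{\xi,1-\xi\}\le A(\xi)\le1$, then there are unit exponentials $E,E'$ with

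$$
\Pr(E>x,\ E'>x')=\exp\Big\{-(x+x')\,A\Big(\frac{x'}{x+x'}\Big)\Big\}.
$$

*Step 1: two laws.* Put

$$
K=K(T),\qquad h=\tfrac14(2K)^{-1/(2\beta)},\qquad\delta=h^{\beta-1},\qquad p=T/(2K)^{2\nu}.
$$

By (8), these choices satisfy

$$
\delta^2=4^{2-2\beta}(2K)^{-\nu},\qquad T\delta^4\le p,\qquad\delta^2h^2\,TF(p)\le1. \tag{19}
$$

Fix a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)=0$ and $\phi'(0)=1$. For a small constant $\varepsilon>0$, let

$$
A_\pm(\xi)=1-\xi(1-\xi)\pm\varepsilon h^\beta\phi\big((\xi-\tfrac12)/h\big).
$$

Until the last step, constants do not depend on $\varepsilon$. Since $\beta\ge2$, both functions are convex for small $\varepsilon$. They equal 1 at the endpoints, with slopes $-1$ and $1$ there, so they satisfy Pickands' condition.

Take $\theta_t=E^{-1/3}$, $\rho_t=(E')^{-1/3}$ and $\sigma_t=0$, with a fresh pair in each slot. Define $y_t,w_t,X_t$ as in Appendix E. Then $X_t$ is conditionally exponential with rate $H_\pm(w_t)$, where

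$$
H_\pm(w)=S(w)\,A_\pm\big(w^3/S(w)\big)\in[\tfrac18,1],\qquad S(w)=w^3+(1-w)^3.
$$

The mean delay per unit load is the convex function $f_\pm=\gamma H_\pm^{1/3}$. Its Hölder norm of order $\beta$ is bounded uniformly in $h\le1/4$, because that of $h^\beta\phi(\cdot/h)$ is.

Let $f_0$ and $H_0$ correspond to $\varepsilon=0$. By symmetry, $H_0'(1/2)=0$. Also $H_0''(1/2)>0$, because $S$ and $1-\xi(1-\xi)$ are positive and have zero first derivative and positive second derivative at $1/2$. Hence $f_0''(1/2)>0$. Furthermore,

$$
\|f_\pm-f_0\|_{C^2}\le C\varepsilon,\qquad f_\pm'(1/2)=\pm c_0\varepsilon\delta
$$

for an absolute constant $c_0>0$.

For small $\varepsilon$, it follows that $c\le f_\pm''\le C$ on a fixed neighbourhood of $1/2$. The minimizers therefore satisfy $v_+<1/2<v_-$. Convexity extends the quadratic growth from this neighbourhood to $[0,1]$, so

$$
c\varepsilon\delta\le|v_\pm-\tfrac12|\le C\varepsilon\delta,\qquad
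f_\pm(w)-f_\pm(v_\pm)\ge c(w-v_\pm)^2. \tag{20}
$$

Both laws thus belong to $\mathcal S_\beta$. As in (14), their regrets satisfy

$$
R_\pm\ge c\,\mathbb E_\pm\sum_{t=1}^Ty_t(w_t-v_\pm)^2. \tag{21}
$$

*Step 2: divergence.* The Kullback–Leibler divergence between exponential laws with rates $H_+$ and $H_-$ is at most $(H_+-H_-)^2/(H_+H_-)$. Since $|\phi(x)|\le C\min\{|x|,1\}$,

$$
|H_+(w)-H_-(w)|\le C\varepsilon\delta\min\{|w-\tfrac12|,h\}.
$$

Apply the chain rule, and separate the slots with $r_t\le p$ from the others. The divergence between the laws of the whole history satisfies

$$
\mathrm{KL}\le C\varepsilon^2\delta^2\Big[h^2TF(p)+\frac1p\,\mathbb E_+\sum_{t=1}^Tr_t(w_t-\tfrac12)^2\Big].
$$

By $y_t\ge b_lr_t$, (20) and (21), the last expectation is at most $C(R_++T\delta^2)$.

*Step 3: testing.* Suppose that $R_+\le T\delta^2$. Then (19) gives $\mathrm{KL}\le C\varepsilon^2$. Fix $\varepsilon$ so that this is at most $1/2$. Let $\hat v=\sum_ty_tw_t/\sum_ty_t$. By Pinsker's inequality,

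$$
{\Pr}_+(\hat v\ge\tfrac12)+{\Pr}_-(\hat v<\tfrac12)\ge\tfrac12.
$$

The queues end empty, so $\sum_ty_t\ge b_lT$. Jensen's inequality, (20) and (21) now give $R_++R_-\ge cT\delta^2$.

Whether or not $R_+\le T\delta^2$, we conclude that $\max\{R_+,R_-\}\ge cTK^{-\nu}$. Finally, (7) gives $K(t)\ge(t/T)K$ for $t\le T$, so $\Lambda_\nu(T;F)\le\beta TK^{-\nu}$. This proves the theorem.
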